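# When does the anchored extragradient scheme for equilibrium problems, variational inequalities and fixed points forget its initial point?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the extragradient scheme of Enyi and Iyiola, with anchor weights $\alpha_n$ and vanishing steps $\lambda_n$, forgets its initial point when the problems it treats have no common solution. For Lipschitz operators on a bounded set, we prove that any two orbits merge if the operator is monotone and $\lambda_n^4=o(\alpha_n)$, if it is inverse-strongly monotone and $\lambda_n^5=o(\alpha_n)$, or if it is strongly monotone. The exponents 4 and 5 are exact: for power-law parameters, each condition is necessary for its class. When $\alpha_n=o(\lambda_n^4)$, the scheme becomes universal. With one quadratic monotone operator and a suitable nonexpansive mapping, it performs Euler's method, up to a vanishing perturbation, for a positive multiple of any prescribed Lipschitz vector field inside the unit ball. In this regime it is chaotic on some problems in $\mathbb R^9$ that are arbitrarily close to having a common solution.

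**Keywords:** Extragradient method; Halpern iteration; Inconsistent problems; Variational inequality problem; Dependence on the initial point; Chaos.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Bifunctions $F_1,\dots,F_m:C\times C\to\mathbb R$ and mappings $A:C\to H$, $T:C\to C$ determine the sets

$$EP(F_k)=\{x\in C: F_k(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}$$

and the fixed point set $\mathrm{Fix}(T)$. We call the data *consistent* if

$$\Omega:=\mathrm{Fix}(T)\cap \mathrm{VI}(C,A)\cap\bigcap_{k=1}^m EP(F_k)\ne\emptyset .$$

**Definition 1.1** *For $0\le\tilde k<1$, we call $T$ $\tilde k$-strictly pseudo-contractive if*
$$\|Tx-Ty\|^2\le\|x-y\|^2+\tilde k\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in C.$$
*The case $\tilde k=0$ is that of a nonexpansive mapping.*

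**Definition 1.2** *Let $\gamma,\mu>0$. We call $A$ monotone, $\gamma$-inverse-strongly monotone or $\mu$-strongly monotone if, for all $x,y\in C$, the number $\langle Ax-Ay,x-y\rangle$ is at least $0$, $\gamma\|Ax-Ay\|^2$ or $\mu\|x-y\|^2$, respectively.*

Nadezhkina and Takahashi [11] composed Korpelevich's extragradient step [9] with a nonexpansive mapping. Yao, Liou and Yao [18] studied such a composition with a Halpern anchor [8]. To approximate a point of $\Omega$, Enyi and Iyiola [6] proposed the scheme

$$\begin{cases}u_n=T^{F_m}_{r_{m,n}}\cdots T^{F_1}_{r_{1,n}}x_n,\\ y_n=P_C(u_n-\lambda_nAu_n),\\ q_n=P_C(u_n-\lambda_nAy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nSq_n+\alpha_nu.\end{cases}\tag{1}$$

Here $u\in C$ is the anchor, $T^F_r$ is the resolvent of $F$, and $S$ is a nonexpansive relaxation of $T$ (see Section 2). All parameters are positive, and we use the conditions

- (B1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
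- (B2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (B3) $\lambda_n\to0$.

After discarding finitely many indices we have $\alpha_n+\beta_n\le1$, which we assume from now on.

**Definition 1.3** *An orbit is a sequence $\{x_n\}_{n\ge n_0}$ generated by (1) from some index $n_0$ and some point $x_{n_0}\in C$. The scheme forgets its initial point if $\|x_n-x_n'\|\to0$ for any two orbits with the same data, parameters and anchor.*

Consistency is hard to check, and a small error in $A$ can destroy it. We therefore ask: *does (1) forget its initial point without the assumption $\Omega\neq\emptyset$?*

If the map $u_n\mapsto q_n$ were nonexpansive, each step would contract distances by the factor $1-\alpha_n$, and the answer would be yes. This map need not be nonexpansive, and in Step 3 of the proof in [6] the defect is absorbed by the hypothesis $\lambda_n\to0$. So two vanishing effects compete in (1): contraction by the anchor and expansion by the extragradient step.

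The closest earlier work is of three kinds.

First, Gorbunov, Loizou and Gidel [7] showed that an extragradient step can expand distances. Sanz-Serna and Zygalakis [13] showed the same for a Runge–Kutta method applied to convex gradients. These are examples for a single step, with an operator chosen according to the step size.

Second, Boob and Guzmán [3] obtained stability bounds by viewing the extragradient step as an approximate proximal step; see also [19]. The two steps differ by $O(\lambda^3)$, so this comparison leads to the sufficient condition $\lambda_n^3=o(\alpha_n)$, which we shall see is not the right one. We instead estimate an additive error in the *squared* distance, as Bassily, Feldman, Guzmán and Talwar [2] did for subgradient steps.

Third, for consistent data, Sulaver [15] found the sharp exponents 1 and 2 governing convergence to a common solution in a scheme with vanishing resolvent parameters. Resolvents are nonexpansive, so that scheme always forgets its initial point. A restriction of this type is also needed in the convergence theorem of [6], which we do not use. Indeed, for $C=\mathbb R$, $A=T=I$, $F_k=0$, $u=1$ and $\lambda_n=o(\alpha_n)$, the iterates tend to $1$ although $\Omega=\{0\}$.

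Our answer, for bounded $C$, Lipschitz $A$ and parameters satisfying (B1)–(B3), is as follows.

| Class of $A$ | (1) forgets its initial point | A counterexample exists |
|---|---|---|
| monotone | if $\lambda_n^4/\alpha_n\to0$ | if $\liminf\lambda_n^4/\alpha_n>0$ |
| inverse-strongly monotone | if $\lambda_n^5/\alpha_n\to0$ | if $\liminf\lambda_n^5/\alpha_n>0$ and $\lambda_{n+1}/\lambda_n\to1$ |
| strongly monotone | always | if (B3) is replaced by a constant step, however small |

The first counterexample is a special case of Theorem 3.2, which embeds an arbitrary Lipschitz vector field in (1) on the time scale $\sum\beta_n\lambda_n^4$. Universality is known for learning dynamics in general matrix games [1]. Here it occurs although $A$ is monotone, $T$ is nonexpansive and the steps tend to zero.

## 2 Preliminaries

Each bifunction $F$ is assumed to satisfy the usual conditions:

- (A1) $F(x,x)=0$ on $C$;
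- (A2) $F(x,y)+F(y,x)\le0$ on $C\times C$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$ for $x,y,z\in C$;
- (A4) every $F(x,\cdot)$ is convex and lower semicontinuous.

The first five lemmas are known.

**Lemma 2.1** [5] *For $r>0$ and $x\in H$ there is exactly one point $z=T^F_rx\in C$ with $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The map $T_r^F$ is nonexpansive and $\mathrm{Fix}(T^F_r)=EP(F)$.*

**Lemma 2.2** [4] *If $T:C\to C$ is $\tilde k$-strictly pseudo-contractive and $\kappa\in[\tilde k,1)$, then $S=\kappa I+(1-\kappa)T$ is a nonexpansive self-map of $C$ with $\mathrm{Fix}(S)=\mathrm{Fix}(T)$.*

In all our examples $T$ is nonexpansive, $S=T$ and $F_k=0$. The resolvents then equal $P_C$, so $u_n=x_n$.

**Lemma 2.3** (see [17]) *Let $a_n,\eta_n\ge0$ and $\sigma_n\in(0,1]$ with $\sum\sigma_n=\infty$. If $a_{n+1}\le(1-\sigma_n)a_n+\sigma_n\eta_n$ for large $n$, then $\limsup a_n\le\limsup\eta_n$.*

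**Lemma 2.4** (Kirszbraun–Valentine [16]) *A nonexpansive map from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.5** (Baillon–Haddad theorem on open sets [12]) *If a convex function on an open convex subset of $H$ has an $L$-Lipschitz gradient, then this gradient is $\frac1L$-inverse-strongly monotone.*

The next lemma bounds the expansion of an extragradient step. Its treatment of the second projection follows Monteiro and Svaiter [10]. We write $\Delta x=x-x'$, $\Delta Ay=Ay-Ay'$, and so on.

**Lemma 2.6** *Let $\lambda>0$ and $x,w,x',w'\in C$. Put $y=P_C(x-\lambda Aw)$ and $q=P_C(x-\lambda Ay)$, and define $y',q'$ in the same way from $x',w'$. Then*
$$\|\Delta q\|^2\le\|\Delta x\|^2-\|\Delta x-\Delta y\|^2-2\lambda\langle\Delta Ay,\Delta y\rangle+2\lambda^2\big(\|Aw-Ay\|^2+\|Aw'-Ay'\|^2\big).\tag{2}$$

**Proof.** Put $\nu=x-\lambda Ay-q$, $e=q-y$ and $d=\lambda(Aw-Ay)$, and likewise with primes. Since $P_C$ is nonexpansive, $\|e\|\le\|d\|$. We have $x-\lambda Aw-y=\nu+e-d$, so the projection inequality for $y$, tested at $q$, gives
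$$\langle\nu,e\rangle+\|e\|^2\le\langle d,e\rangle\le\|d\|^2.\tag{3}$$
The projection inequalities $\langle\nu,y'-q\rangle\le0$ and $\langle\nu',y-q'\rangle\le0$ give
$$-\langle\Delta\nu,\Delta y\rangle\le\langle\nu,e\rangle+\langle\nu',e'\rangle.\tag{4}$$
Expanding the squares shows that
$$\|\Delta q\|^2=\|\Delta x\|^2-\|\Delta x-\Delta y\|^2+\|\Delta e\|^2-2\langle\Delta x-\Delta q,\Delta y\rangle .$$
Now substitute $\Delta x-\Delta q=\lambda\Delta Ay+\Delta\nu$ and use $\|\Delta e\|^2\le2\|e\|^2+2\|e'\|^2$. Then (4), (3) and the primed version of (3) give (2). ∎

The last lemma shows that a small expansion leaves room for a small displacement in any direction.

**Lemma 2.7** *Let $X,Y$ be Hilbert spaces and $B$ the closed unit ball of $X$. Let $\ell\ge2$ be an integer, $c>0$ and $K=c^2/6$. Let $\varphi:[0,1]\to Y$ be $C^1$ with $\|\varphi'(0)\|=c$, and let $g:B\to X$ be $K$-Lipschitz with $\|g\|\le K$. There is $\bar\lambda>0$ such that, for $z,z'\in B$ and $\lambda,\lambda'\in[0,\bar\lambda]$,*
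$$\|z+\lambda^{2\ell}g(z)-z'-\lambda'^{2\ell}g(z')\|^2\le\|z-z'\|^2+\|\varphi(\lambda)-\varphi(\lambda')\|^2+c^2\|\lambda^\ell z-\lambda'^\ell z'\|^2.\tag{5}$$

**Proof.** Assume $\lambda'\le\lambda$, and put $h=\lambda-\lambda'$, $D=\|z-z'\|$ and $N=\lambda^{2\ell}D^2+h^2$. If $\bar\lambda$ is small, then $\|\varphi(\lambda)-\varphi(\lambda')\|^2\ge\frac34c^2h^2$. The inequality $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$ also gives
$$\|\lambda^\ell z-\lambda'^\ell z'\|^2\ge\tfrac12\lambda^{2\ell}D^2-\ell^2\lambda^{2\ell-2}h^2\ge\tfrac12\lambda^{2\ell}D^2-\tfrac14h^2 .$$
Hence the right side of (5) is at least $D^2+\frac12c^2N=D^2+3KN$.

The left side is at most $(D+E)^2$, where $E=K(\lambda^{2\ell}D+2\ell\lambda^{2\ell-1}h)$. Moreover,
$$2DE\le(2K+2\ell K\lambda^{\ell-1})N,\qquad E^2\le K^2(\lambda^{2\ell}+4\ell^2\lambda^{4\ell-2})N .$$
For small $\bar\lambda$ these two bounds add up to at most $3KN$. ∎

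## 3 Main Results

**Theorem 3.1** *Let $F_1,\dots,F_m$ satisfy (A1)–(A4), let $S$ be as in Lemma 2.2, and let $A$ be monotone and $L$-Lipschitz. Assume (B1) and (B2). Let $\{x_n\}$, $\{x_n'\}$ be two orbits, and suppose that $\|Au_n\|,\|Au_n'\|\le M$ for some $M>0$ and all large $n$, as is automatic when $C$ is bounded.*

*(i) We have*
$$\limsup_n\|x_n-x_n'\|^2\le2L^2M^2\limsup_n\frac{\beta_n\lambda_n^4}{\alpha_n}.$$

*(ii) If $A$ is $\gamma$-inverse-strongly monotone, then*
$$\limsup_n\|x_n-x_n'\|^2\le\frac{L^2M^2}{\gamma}\limsup_n\frac{\beta_n\lambda_n^5}{\alpha_n}.$$

*(iii) If $A$ is strongly monotone and (B3) holds, then $\|x_n-x_n'\|\to0$.*

*(iv) If $\Omega\ne\emptyset$ and (B3) holds, then $\|x_n-x_n'\|\to0$.*

**Proof.** The proof has five steps. Put $D_n=\|x_n-x_n'\|$, and let $n$ be large.

**Step 1:** Common estimates.

By Lemma 2.1, $\|\Delta u_n\|\le D_n$. By Lemma 2.2, $D_{n+1}\le(1-\alpha_n-\beta_n)D_n+\beta_n\|\Delta q_n\|$. The Cauchy–Schwarz inequality then gives
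$$D_{n+1}^2\le(1-\alpha_n)\big[(1-\alpha_n-\beta_n)D_n^2+\beta_n\|\Delta q_n\|^2\big].\tag{6}$$
Since $u_n\in C$, we have $\|u_n-y_n\|\le\lambda_nM$, and therefore
$$\|q_n-y_n\|\le\lambda_n\|Au_n-Ay_n\|\le LM\lambda_n^2.\tag{7}$$
The same bounds hold for the second orbit.

**Step 2:** Proof of (i).

Apply Lemma 2.6 with $x=w=u_n$ and $x'=w'=u_n'$. Monotonicity and (7) give
$$\|\Delta q_n\|^2\le D_n^2+4L^2M^2\lambda_n^4 .$$
By (6), $D_{n+1}^2\le(1-\alpha_n)^2D_n^2+4L^2M^2\beta_n\lambda_n^4$. Now use Lemma 2.3 with $\sigma_n=\alpha_n(2-\alpha_n)$.

**Step 3:** Proof of (ii).

Firm nonexpansiveness of $P_C$ gives $\|\Delta q_n\|^2\le\langle\Delta u_n-\lambda_n\Delta Ay_n,\Delta q_n\rangle$. Hence, using (7) in the last line,
$$\begin{aligned}\|\Delta q_n\|^2&\le D_n^2-2\lambda_n\langle\Delta Ay_n,\Delta q_n\rangle\\&\le D_n^2-2\lambda_n\gamma\|\Delta Ay_n\|^2+2\lambda_n\|\Delta Ay_n\|\,\|\Delta q_n-\Delta y_n\|\\&\le D_n^2+\frac{\lambda_n}{2\gamma}\|\Delta q_n-\Delta y_n\|^2\le D_n^2+\frac{2L^2M^2}{\gamma}\lambda_n^5 .\end{aligned}$$
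We conclude as in Step 2.

**Step 4:** Proof of (iii).

Let $A$ be $\mu$-strongly monotone, and put $t_n=2\mu\lambda_n$. For any vectors $a,b$ we have $\|a-b\|^2+t_n\|b\|^2\ge\frac{t_n}{1+t_n}\|a\|^2$. So (2) and (7) give
$$\|\Delta q_n\|^2\le\frac{D_n^2}{1+t_n}+4L^2M^2\lambda_n^4 .$$
By (6),
$$D_{n+1}^2\le(1-\sigma_n)D_n^2+4L^2M^2\beta_n\lambda_n^4,\qquad\sigma_n=\alpha_n+\frac{\beta_nt_n}{1+t_n}.$$
Since $\beta_n\lambda_n^4/\sigma_n=O(\lambda_n^3)$, Lemma 2.3 gives $D_n\to0$.

**Step 5:** Proof of (iv).

Fix $p\in\Omega$. Lemma 2.6 with $x'=w'=p$ has $y'=q'=p$, and gives
$$\|q_n-p\|^2\le\|x_n-p\|^2-(1-2L^2\lambda_n^2)\|u_n-y_n\|^2 .$$
Put $W_n=\|x_n-p\|^2+\|x_n'-p\|^2$ and $\rho_n=\|u_n-y_n\|^2+\|u_n'-y_n'\|^2$. By convexity of the squared norm,
$$W_{n+1}\le(1-\alpha_n)W_n+2\alpha_n\|u-p\|^2-\tfrac12\beta_n\rho_n .$$
On the other hand, (2) and (6) give $D_{n+1}^2\le(1-\alpha_n)D_n^2+2L^2\lambda_n^2\beta_n\rho_n$.

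Fix $\varepsilon>0$ and let $a_n=D_n^2+\varepsilon W_n$. As soon as $4L^2\lambda_n^2\le\varepsilon$, we obtain
$$a_{n+1}\le(1-\alpha_n)a_n+2\varepsilon\alpha_n\|u-p\|^2.$$
Thus $\limsup D_n^2\le2\varepsilon\|u-p\|^2$ for every $\varepsilon>0$. ∎

We next show that, for inconsistent data, the fourth-order error can accumulate and can drive any prescribed motion.

**Theorem 3.2** *Let $X$ be a real Hilbert space with closed unit ball $B$. Put $H=X\times\mathbb R\times X$ and $C=B\times[-1,1]\times B$, and define*
$$A_c(z,s,v)=\big(-sv,\ c+s+\langle z,v\rangle,\ sz+v\big).\tag{8}$$
*This operator is monotone and $3$-Lipschitz on $C$ for every $c\in\mathbb R$.*

*(i) Let $c>0$ and $K=c^2/6$, and let $g:B\to X$ be any $K$-Lipschitz map with $\|g\|\le K$. There are $\bar\lambda>0$ and a nonexpansive $T:C\to C$ with $\mathrm{Fix}(T)=B\times\{0\}\times\{0\}$, both independent of the parameter sequences, with the following property. Take $A=A_c$, $S=T$, $F_k=0$ and $u=0$ in (1). If $x_n=(z_n,0,0)$ and $\lambda_n\le\bar\lambda$, then $x_{n+1}=(z_{n+1},0,0)$, where*
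$$z_{n+1}=(1-\alpha_n-\beta_n)z_n+\beta_nP_B\big(z_n+\lambda_n^4g(z_n)\big).\tag{9}$$

*(ii) If (B1)–(B3) hold and $\liminf\lambda_n^4/\alpha_n>0$, then for $X=\mathbb R$ and suitable $c$ and $g$ this scheme does not forget its initial point.*

**Proof.**

**Step 1:** $A_c$ is monotone and Lipschitz.

The derivative of $A_c$ at $(z,s,v)\in C$ in the direction $(\zeta,\sigma,\xi)$ is
$$\big(-\sigma v-s\xi,\ \ \sigma+\langle\zeta,v\rangle+\langle z,\xi\rangle,\ \ \sigma z+s\zeta+\xi\big).$$
Its squared norm is at most $8\|(\zeta,\sigma,\xi)\|^2$. Its inner product with $(\zeta,\sigma,\xi)$ equals $\sigma^2+2\sigma\langle z,\xi\rangle+\|\xi\|^2$, which is nonnegative because $\|z\|\le1$. Integration along segments in $C$ proves both claims.

**Step 2:** The extragradient step from $(z,0,0)$.

Let $0\le\lambda\le\min\{1,1/c\}$. Since $A_c(z,0,0)=(0,c,0)$, the predictor is $y=(z,-c\lambda,0)$. Then $A_cy=(0,c-c\lambda,-c\lambda z)$, and the corrector is
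$$Q(z,\lambda)=\big(z,\ -c\lambda(1-\lambda),\ c\lambda^2z\big).$$
Both points lie in $C$, so the projections have no effect. The second coordinate of $Q$ records $\lambda$, while $Q(\cdot,\lambda)$ stretches all distances by the factor $\sqrt{1+c^2\lambda^4}$.

**Step 3:** Construction of $T$.

Apply Lemma 2.7 with $\ell=2$ and $\varphi(\lambda)=-c\lambda(1-\lambda)$, and take $\bar\lambda\le\min\{1,1/c\}$. The right side of (5) is exactly $\|Q(z,\lambda)-Q(z',\lambda')\|^2$. Therefore
$$\Phi(Q(z,\lambda))=z+\lambda^4g(z)\qquad(z\in B,\ 0\le\lambda\le\bar\lambda)$$
is a well-defined nonexpansive map. Extend it to $\Phi:H\to X$ by Lemma 2.4, and set
$$Tx=(P_B\Phi(x),0,0).$$
This map is nonexpansive and takes values in $B\times\{0\}\times\{0\}$. The case $\lambda=0$ shows that it fixes this set pointwise. Step 2 now gives (9).

**Step 4:** Proof of (ii).

Choose $c$ so large that $K\beta_n\lambda_n^4\ge\alpha_n$ for large $n$, and let $g(z)=Kz$. On $[0,1]$, the recursion (9) applies the map
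$$z\mapsto(1-\alpha_n-\beta_n)z+\beta_n\min\{1,(1+\delta_n)z\},\tag{10}$$
with $\delta_n=K\lambda_n^4$. This is a nondecreasing self-map of $[0,1]$ that fixes $0$. When $\delta_n\le1$ and $\beta_n\delta_n\ge\alpha_n$, it sends $\frac12$ to $\frac12(1-\alpha_n+\beta_n\delta_n)\ge\frac12$, so it leaves $[\frac12,1]$ invariant. For every large $n_0$, the orbits starting at $z=0$ and $z=\frac12$ thus stay at distance at least $\frac12$. ∎

**Remark 1** Put $h_n=\beta_n\lambda_n^4$. Whenever $\|z_n\|\le1-K\lambda_n^4$, formula (9) reads
$$z_{n+1}=z_n+h_n\Big(g(z_n)-\frac{\alpha_n}{h_n}z_n\Big).$$
If (B1)–(B3) hold and $\alpha_n=o(\lambda_n^4)$, then $h_n\to0$, $\sum h_n=\infty$ and $\alpha_n/h_n\to0$. This is Euler's method for $\dot z=g(z)$ with a vanishing perturbation. For a fixed $c>0$, every Lipschitz field on $B$ is admissible after multiplication by a small positive constant.

**Remark 2** The bound in Theorem 3.1(i) is optimal up to an absolute constant. If $\beta_n\lambda_n^4/\alpha_n\to\tau\in(0,\infty)$, take $K=2/\tau$ in Step 4. The orbits from $z=\pm\frac12$ stay at distance at least $1$. With $L=3$ and $M=c$, the bound on the squared distance is $216$, for every $\tau$.

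The fifth power is attained by the gradient of a convex function and a linear mapping $T$.

**Theorem 3.3** *Assume (B1)–(B3), $\lambda_{n+1}/\lambda_n\to1$ and $\liminf\lambda_n^5/\alpha_n>0$. Let $C=[1,3]\times[-1,1]^2\subset\mathbb R^3$, $T(z,s,v)=(z,-s,0)$, $S=T$, $F_k=0$ and $u=(1,0,0)$. Let $A=\nabla f$, where*
$$f(z,s,v)=s+\tfrac12(v+s+1-z)_+^2+\tfrac K2\big(v+s^2/z\big)_+^2,\qquad t_+=\max\{t,0\}.$$
*For all sufficiently large $K$, the operator $A$ is inverse-strongly monotone on $C$ and (1) does not forget its initial point.*

**Proof.** The function $s^2/z$ is convex for $z>0$, and $t\mapsto t_+^2$ is convex and nondecreasing. So $f$ is convex for $z>0$. With $a=(v+s+1-z)_+$ and $b=K(v+s^2/z)_+$, we have
$$A(z,s,v)=\big(-a-bs^2/z^2,\ \ 1+a+2bs/z,\ \ a+b\big).\tag{11}$$
This map is Lipschitz on an open convex neighbourhood of $C$, so it is inverse-strongly monotone by Lemma 2.5.

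Fix $K$ such that $K\beta_n\lambda_n^5\ge2000\,\alpha_n$ for large $n$. Put
$$U_n=\{1\}\times[0.4\lambda_n,0.6\lambda_n]\times\{0\},\qquad V_n=[2,3]\times[0.4\lambda_n,0.6\lambda_n]\times\{0\}.$$
These sets are at distance $1$. It suffices to show that, for large $n$, the scheme maps $U_n$ into $U_{n+1}$ and $V_n$ into $V_{n+1}$. Write $\lambda=\lambda_n$, $x_n=(z,s,0)$, $y_n=(z_y,s_y,v_y)$ and $q_n=(z_q,s_q,v_q)$. The constants in $O(\cdot)$ depend only on $K$.

**Step 1:** The extragradient step from $U_n$.

At $x_n$ we have $a=s$ and $b=Ks^2$. By (11), the point $x_n-\lambda Ax_n$ lies in $C$, and
$$z_y\ge1,\qquad s_y=s-\lambda+O(\lambda^2)<0,\qquad v_y\le-0.4\lambda^2 .$$
Thus $a=0$ at $y_n$. Also $b=0$ at $y_n$, because
$$v_y+s_y^2/z_y\le-0.4\lambda^2+0.36\lambda^2+O(\lambda^3)<0.$$
Hence $Ay_n=(0,1,0)$ and $q_n=(1,s-\lambda,0)$.

**Step 2:** The extragradient step from $V_n$.

At $x_n$ we have $a=0$ and $b=O(\lambda^2)$. The projection onto $C$ acts coordinatewise, so
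$$z_y\in[2,3],\qquad s_y=s-\lambda+O(\lambda^4),\qquad v_y=O(\lambda^3).$$
At $y_n$, therefore, $a=0$ and $b=Ks_y^2/z_y+O(\lambda^3)$. The first coordinate of $-Ay_n$ is
$$\frac{Ks_y^4}{z_y^3}+O(\lambda^5)\ge\frac{(0.4)^4}{27}K\lambda^4+O(\lambda^5)\ge\frac{K\lambda^4}{2000}.$$
Consequently $z_q\ge2+K\lambda^5/2000$ and $s_q=s-\lambda+O(\lambda^4)$.

**Step 3:** The next iterate.

In both cases $x_{n+1}=(z^+,s^+,0)$ with $s^+=(1-\alpha_n-\beta_n)s-\beta_ns_q$. Hence, uniformly on $U_n\cup V_n$,
$$\frac{s^+}{\lambda_n}-\frac12=(1-2\beta_n)\Big(\frac s{\lambda_n}-\frac12\Big)+o(1).$$
Since $\limsup|1-2\beta_n|<1$ and $\lambda_{n+1}/\lambda_n\to1$, we get $s^+\in[0.4\lambda_{n+1},0.6\lambda_{n+1}]$ for large $n$. Finally,
$$z^+-1=(1-\alpha_n-\beta_n)(z-1)+\beta_n(z_q-1).$$
On $U_n$ this is $0$. On $V_n$ it is at least $1-\alpha_n+K\beta_n\lambda_n^5/2000\ge1$, and it is at most $2$ because $x_{n+1}\in C$. ∎

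## 4 Applications

We first record the exact criteria.

**Corollary 4.1** *Assume (B1)–(B3), and consider all data as in Theorem 3.1 with $C$ bounded.*

*(a) Suppose that $\lambda_n^4/\alpha_n$ has a limit in $[0,\infty]$. Then (1) forgets its initial point for all such data if and only if this limit is $0$.*

*(b) Suppose that $\lambda_{n+1}/\lambda_n\to1$ and that $\lambda_n^5/\alpha_n$ has a limit in $[0,\infty]$. Then (1) forgets its initial point for all such data with $A$ inverse-strongly monotone if and only if this limit is $0$.*

*In particular, let $\alpha_n$ and $\lambda_n$ be positive multiples of $n^{-a}$ and $n^{-b}$, with $0<a\le1$ and $b>0$. The criterion is $a<4b$ in (a) and $a<5b$ in (b).*

**Proof.** Sufficiency follows from Theorem 3.1(i) and (ii). Necessity follows from Theorems 3.2(ii) and 3.3. ∎

**Remark 3** Forgetting means that all orbits have the same asymptotic behaviour. It does not assert that they converge. We also give no criterion for oscillating ratios whose lower limit is zero and whose upper limit is positive.

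Beyond the fourth-power threshold, the initial point can encode an arbitrary infinite sequence of binary choices.

**Corollary 4.2** *Assume (B1)–(B3) and $\alpha_n=o(\lambda_n^4)$. In Theorem 3.2 take $X=\mathbb R^4$, so that $H=\mathbb R^9$, and let $c>0$ be arbitrary. There are a nonexpansive $T:C\to C$, disjoint compact sets $E_0,E_1\subset C$ and indices $n_0<n_1<\cdots$ with the following property. For every sequence $(i_j)_{j\ge0}$ in $\{0,1\}$, some orbit starting at index $n_0$ satisfies*
$$x_{n_j}\in E_{i_j}\qquad\text{for all }j\ge0.$$
*If $A_c$ is replaced by $A_0=A_c-(0,c,0)$, the data become consistent and the scheme forgets its initial point.*

**Proof.**

**Step 1:** A horseshoe.

Let $J=[-\frac18,\frac18]$. Smale's horseshoe [14] is obtained by squeezing, stretching and bending the square $J\times J$, and this isotopy can be performed inside the disc of radius $\frac12$. So there is a smooth field $V(\theta,p)$ on $\mathbb R^2$, $2\pi$-periodic in $\theta$ and zero for $\|p\|\ge\frac12$, whose period map $\Psi$ has the following property for two disjoint closed intervals $J_0,J_1\subset J$:

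(H) For $i=0,1$, the first coordinate of $\Psi$ on $J\times J_i$ lies in the interior of $J$. The second coordinate is greater than $\frac18$ on one horizontal side of $J\times J_i$ and less than $-\frac18$ on the other.

By compactness, there is $\eta>0$ such that (H) holds for every continuous map uniformly within $\eta$ of $\Psi$ on $J\times J$.

Call a path in $J\times J$ *crossing* if it joins the two horizontal sides. Given a continuous map satisfying (H) and $i\in\{0,1\}$, every crossing path has a subpath in $J\times J_i$ whose image is again crossing. This follows from the intermediate value theorem, applied first to the path and then to its image.

**Step 2:** The vector field.

Write $z=(w,p)\in\mathbb C\times\mathbb R^2=X$. Let $\chi$ be a smooth function that vanishes near $0$ and equals $1$ on $[\frac14,1]$. Put
$$g(w,p)=\varepsilon\Big(\big(\mathrm i+\tfrac14-|w|^2\big)w,\ \ \chi(|w|)V(\arg w,p)\Big),$$
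with $\varepsilon>0$ so small that Theorem 3.2(i) applies. Let $T$ be the mapping it provides.

Put $h_n=\varepsilon\beta_n\lambda_n^4$ and $\omega_n=\alpha_n/h_n$. Then $h_n,\omega_n\to0$ and $\sum h_n=\infty$. On the region $\frac14\le|w|\le\frac35$, $\|p\|\le\frac35$, and for large $n$, (9) becomes
$$w_{n+1}=\Big(1+h_n\big(\mathrm i+\tfrac14-|w_n|^2-\omega_n\big)\Big)w_n,\qquad p_{n+1}=p_n+h_n\big(V(\arg w_n,p_n)-\omega_np_n\big).$$
This region is invariant for large $n$. Indeed, the increments are $O(h_n)$, the modulus $|w|$ increases near $\frac14$ and decreases near $\frac35$, and $\|p\|$ decreases where $\|p\|\ge\frac12$.

**Step 3:** The itineraries.

Take $n_0$ large and $w_{n_0}=\frac12$. The sequence $w_n$ does not depend on $p_{n_0}$. It has arguments $\theta_n$ with $\theta_{n_0}=0$ and $\theta_{n+1}-\theta_n=h_n(1+O(h_n))$. Let $n_j$ be the first index with $\theta_n\ge2\pi j$. We have
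$$p_{n+1}=p_n+(\theta_{n+1}-\theta_n)\big(V(\theta_n,p_n)+O(h_n+\omega_n)\big).$$
By the usual error estimate for Euler's method, the continuous maps $p_{n_j}\mapsto p_{n_{j+1}}$ differ from $\Psi$ on $J\times J$ by $O(\sup_{n\ge n_0}(h_n+\omega_n))$, uniformly in $j$. For large $n_0$ they all satisfy (H).

Start from the crossing segment $\{0\}\times J$ and apply Step 1 repeatedly. This gives nested nonempty compact segments of initial points, the $j$-th of which ensures $p_{n_j}\in J\times J_{i_j}$. A point in their intersection gives the required orbit, with
$$E_i=\{((w,p),0,0):|w|\le\tfrac35,\ p\in J\times J_i\}.$$

Finally, $A_0$ vanishes on $\mathrm{Fix}(T)$, so the last assertion follows from Theorem 3.1(iv). ∎

Additional prediction steps move the threshold, but no finite number of them removes it.

**Proposition 4.1** *Let $\ell\ge2$, and replace the two middle lines of (1) by*
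$$y_n^0=u_n,\qquad y_n^j=P_C(u_n-\lambda_nAy_n^{j-1})\quad(1\le j\le\ell),\qquad q_n=y_n^\ell .$$
*Assume (B1)–(B3), and consider data as in Theorem 3.1 with $C$ bounded. If $\lambda_n^{2\ell}/\alpha_n\to0$, the scheme forgets its initial point for all such data. If $\liminf\lambda_n^{2\ell}/\alpha_n>0$, it fails to do so for some such data in $\mathbb R^{\ell+1}$.*

**Proof.** Let $M=\sup_C\|A\|$. By induction, $\|y_n^j-y_n^{j-1}\|\le L^{j-1}M\lambda_n^j$. Lemma 2.6 with $x=u_n$ and $w=y_n^{\ell-2}$ gives
$$\|\Delta q_n\|^2\le\|\Delta x_n\|^2+4L^{2\ell-2}M^2\lambda_n^{2\ell}.$$
The first claim follows from (6) and Lemma 2.3.

For the second, let $C$ be the product of the closed unit balls in $\mathbb R\times\mathbb R^{\ell-1}\times\mathbb R$. Let $N$ be the shift on $\mathbb R^{\ell-1}$, so that $Ne_j=e_{j+1}$ for $j<\ell-1$ and $Ne_{\ell-1}=0$. Define
$$A(z,s,v)=\big(-s_{\ell-1}v,\ \ ce_1+(2I+N)s+zv\,e_{\ell-1},\ \ s_{\ell-1}z+v\big).$$
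The quadratic form of its derivative in the direction $(\zeta,\sigma,\xi)$ is
$$\langle(2I+N)\sigma,\sigma\rangle+2\sigma_{\ell-1}z\xi+\xi^2\ge(\|\sigma\|-|\xi|)^2.$$
So $A$ is monotone on $C$, and it is Lipschitz there because it is polynomial.

Put $\varphi_j(\lambda)=c\sum_{i=1}^j(-\lambda)^i(2I+N)^{i-1}e_1$. Its last coordinate is $0$ for $j\le\ell-2$ and $c(-\lambda)^{\ell-1}$ for $j=\ell-1$. Starting from $(z,0,0)$ with small $\lambda$, we therefore obtain
$$y^j=(z,\varphi_j(\lambda),0)\quad(j\le\ell-1),\qquad y^\ell=\big(z,\varphi_\ell(\lambda),c(-\lambda)^\ell z\big).$$
Lemma 2.7 applies with $\varphi=\varphi_\ell$. Steps 3 and 4 of the proof of Theorem 3.2 now hold with $\lambda^{2\ell}$ in place of $\lambda^4$. ∎

We end with the strongly monotone operators considered in [6]. For these, (B3) suffices on a bounded set by Theorem 3.1(iii). A small constant step does not, even for a quadratic function whose condition number is close to $1$.

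**Proposition 4.2** *Assume (B1) and (B2). Let $\lambda,\varepsilon\in(0,1)$ and $\lambda_n=\lambda$ for all $n$. There are a rectangle $C\subset\mathbb R^2$ and a quadratic function with Hessian eigenvalues $1\pm\varepsilon$ and gradient $A$ such that (1), with $S(z,s)=(z,0)$, $F_k=0$ and $u=0$, does not forget its initial point.*

**Proof.** Put $R=1+1/(\varepsilon\lambda)$, $C=[0,1]\times[-R,R]$ and
$$A(z,s)=\Big(z+\varepsilon s+\frac1\lambda,\ \ \varepsilon z+s+\frac1{\varepsilon\lambda^2}\Big).$$
If $x_n=(z,0)$, then $y_n=\big(0,-\lambda\varepsilon z-1/(\varepsilon\lambda)\big)$, and the first coordinate of $Ay_n$ is $-\lambda\varepsilon^2z$. Thus the scheme acts on $[0,1]\times\{0\}$ by the map (10) with $\delta_n=\lambda^2\varepsilon^2$. For large $n$ we have $\beta_n\delta_n\ge\alpha_n$, so this map fixes $0$ and leaves $[\frac12,1]$ invariant. ∎

## References

[1] ANDRADE GP, FRONGILLO R, PILIOURAS G. *Learning in matrix games can be arbitrarily complex.* Conference on Learning Theory; 2021.

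[2] BASSILY R, FELDMAN V, GUZMÁN C, TALWAR K. *Stability of stochastic gradient descent on nonsmooth convex losses.* Advances in Neural Information Processing Systems. 2020;33.

[3] BOOB D, GUZMÁN C. *Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems.* arXiv:2104.02988.

[4] BROWDER FE, PETRYSHYN WV. *Construction of fixed points of nonlinear mappings in Hilbert space.* J. Math. Anal. Appl. 1967;20:197–228.

[5] COMBETTES PL, HIRSTOAGA SA. *Equilibrium programming in Hilbert spaces.* J. Nonlinear Convex Anal. 2005;6:117–136.

[6] ENYI CD, IYIOLA OS. *A new iterative scheme for common solution of equilibrium problems, variational inequalities and fixed point of k-strictly pseudo-contractive mappings in Hilbert spaces.*

[7] GORBUNOV E, LOIZOU N, GIDEL G. *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity.* AISTATS; 2022.

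[8] HALPERN B. *Fixed points of nonexpanding maps.* Bull. Amer. Math. Soc. 1967;73:957–961.

[9] KORPELEVICH GM. *The extragradient method for finding saddle points and other problems.* Ekonomika i Mat. Metody. 1976;12:747–756.

[10] MONTEIRO RDC, SVAITER BF. *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean.* SIAM J. Optim. 2010;20:2755–2787.

[11] NADEZHKINA N, TAKAHASHI W. *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings.* J. Optim. Theory Appl. 2006;128:191–201.

[12] PÉREZ-AROS P, VILCHES E. *An enhanced Baillon–Haddad theorem for convex functions defined on convex sets.* Appl. Math. Optim. 2021;83:2241–2252.

[13] SANZ-SERNA JM, ZYGALAKIS KC. *Contractivity of Runge–Kutta methods for convex gradient systems.* SIAM J. Numer. Anal. 2020;58:2079–2092.

[14] SMALE S. *Differentiable dynamical systems.* Bull. Amer. Math. Soc. 1967;73:747–817.

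[15] SULAVER E. *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations.* arXiv:2612.09454.

[16] VALENTINE FA. *A Lipschitz condition preserving extension for a vector function.* Amer. J. Math. 1945;67:83–93.

[17] XU HK. *Iterative algorithms for nonlinear operators.* J. London Math. Soc. 2002;66:240–256.

[18] YAO Y, LIOU YC, YAO JC. *An extragradient method for fixed point problems and variational inequality problems.* J. Inequal. Appl. 2007; Article ID 38752.

[19] ZHANG L, YANG J, KARBASI A, HE N. *Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization.* arXiv:2310.17759.
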